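# Multiscale Proximal-Point Methods for Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For convex federated problems with second-order dissimilarity $\delta$, the best known communication complexity is $O(\sqrt{\delta D^2/\varepsilon})$ rounds, attained by Acc-S-DANE of Jiang, Rodomanov and Stich. We show that the part of the dissimilarity that is proportional to the curvature of the objective need not be paid for through $\delta$. We split the dissimilarity into a dimensionless multiplicative part $\beta$ and an additive part $\rho$, and give a deterministic method that needs

$$
\tilde O\Bigl(\bar\beta+\sqrt{\bar\beta\rho D^2/\varepsilon}\Bigr)\ \text{rounds},\qquad \bar\beta=\max\{1,\beta\},
$$

or $\tilde O(\bar\beta+\sqrt{\bar\beta\rho/\mu})$ rounds for a $\mu$-strongly convex objective. The constant $\delta$ appears only inside a logarithm. The split $(\beta,\rho)=(0,\delta)$ is always valid and recovers the complexity of Acc-S-DANE with no logarithmic loss. When $\beta=O(1)$ and $\rho=0$, polylogarithmically many rounds suffice, whereas Acc-S-DANE can need polynomially many for every value of its regularization parameter. A lower bound for span-based methods shows that both terms are optimal up to logarithms.

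## 1 Introduction

In federated learning, $n$ clients minimize the average of their losses with the help of a server, and the main cost is the number of communication rounds. Local computation reduces this cost when the losses have similar curvature. DANE [15, 6] exploits such similarity by averaging the solutions of corrected local subproblems. Its stabilized and accelerated version, Acc-S-DANE [7], has error $O(\delta D^2/R^2)$ after $R$ iterations. Here $\delta$ is the mean-square second-order dissimilarity and $D$ is the initial distance to a solution.

As a function of $\delta$ alone, this rate is optimal for span-based methods [2]. However, $\delta$ measures disagreement on an absolute scale. If two clients weight one direction of curvature $L$ differently, then $\delta$ is of order $L$, and the guarantee falls back to that of accelerated gradient descent. We show that this loss can be avoided.

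**Contributions.**

- We introduce a relative dissimilarity with parameters $(\beta,\rho)$. It adds no hypothesis to those of [7], since $(0,\delta)$ is always admissible.
- We construct Acc-M-DANE, a multiscale method that attains the bounds in Table 1 for every admissible pair. The losses need not be quadratic or smooth. Local problems are solved inexactly, and each client exchanges $O(1)$ vectors per round.
- We prove that the dependence on $\beta$ and $\rho$ is optimal up to logarithms. We also prove that no tuning of the regularization parameter gives Acc-S-DANE the new rate.

| Method | Rounds, convex | Rounds, $\mu$-strongly convex |
|---|---|---|
| DANE [6], S-DANE [7] | $\delta D^2/\varepsilon$ | $\delta/\mu$ |
| Acc-Extragradient [9] | $\sqrt{\delta_{\max}D^2/\varepsilon}$ | $\sqrt{\delta_{\max}/\mu}$ |
| Acc-S-DANE [7] | $\sqrt{\delta D^2/\varepsilon}$ | $\sqrt{\delta/\mu}$ |
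| **Acc-M-DANE** (Corollary 3) | $J^{5/2}\bigl(\bar\beta+\sqrt{\bar\beta\rho D^2/\varepsilon}\bigr)$ | $J^{5/2}\bigl(\bar\beta+\sqrt{\bar\beta\rho/\mu}\bigr)$ |

*Table 1: Full-participation complexities up to constants, for $\mu,\varepsilon/D^2\le\delta$. The last column omits the common logarithm of the accuracy. The constant $\delta_{\max}\ge\delta$ is the worst-client dissimilarity. The factor $J$ is the logarithm defined in (3), and equals $1$ for the pair $(0,\delta)$.*

**Related Work.** The closest work is [7]. We use its accelerated outer loop, which comes from Monteiro and Svaiter [11], and each of our iterations ends with a step of S-DANE type. Other work under average similarity treats client sampling [10], capped participation [17] and SCAFFOLD [16]. It does not improve the full-participation round complexity of [7].

Gradient sliding [9] and statistical preconditioning [5] rely on one client whose loss approximates the objective, and the latter allows a multiplicative approximation. Our condition does not require such a client. It is a second-order analogue of the $(G,B)$ gradient dissimilarity of [8], and is related to the expected residual condition of [4].

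Several ingredients of the method are known. Geometrically increasing regularization appears in recursive regularization [1] and in proxBoost [3], whose recentering we follow. Cycling through regularization parameters goes back to alternating direction methods [12]. Our inner solver is accelerated dual ascent as in [13], with an error analysis in the style of [14]. The new step is to freeze the drift correction during a whole sweep over scales, and to prove that the sweep produces a better correction.

## 2 Problem Setup and Background

The problem is

$$
\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x).
$$

Throughout, each $f_i$ is convex and differentiable. The average $f$ is $\mu$-convex for some $\mu\ge0$, meaning that $f-\frac\mu2\|\cdot\|^2$ is convex. It has a minimizer $x^\star$ with value $f^\star$, and $D:=\|x^0-x^\star\|$. In one round, every client exchanges $O(1)$ vectors with the server.

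**Notation.** Bold letters denote tuples $\mathbf c=(c_1,\dots,c_n)$ of vectors. We use the inner product $\langle\mathbf c,\mathbf c'\rangle=\frac1n\sum_i\langle c_i,c_i'\rangle$ and its norm, and write $\bar c=\frac1n\sum_i c_i$. A vector is identified with the constant tuple, so $\|\mathbf c\|^2=\|\bar c\|^2+\|\mathbf c-\bar c\|^2$. Put

$$
h_i:=f-f_i,\qquad \mathbf h(x):=(\nabla h_i(x))_{i=1}^n,\qquad \sigma(x,y):=\|\mathbf h(x)-\mathbf h(y)\|.
$$

The tuple $\mathbf h(x)$ has average zero and takes one round to compute. The function $\sigma$ satisfies the triangle inequality.

### 2.1 Local Subproblems and Acc-S-DANE

**Definition 1 (Second-order dissimilarity [10, 7]).** The functions have $\delta$-SOD if $\sigma(x,y)\le\delta\|x-y\|$ for all $x,y$. We take $\delta>0$.

Fix a tolerance $\theta\in(0,\frac12]$. The one-round operation $\mathrm{Local}(u,\lambda,\mathbf c)$ returns any tuple $\mathbf x$ such that, for every $i$,

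$$
\|\nabla F_i(x_i)\|\le\theta\lambda\|x_i-u\|,\qquad
F_i(x):=f_i(x)+\langle c_i,x\rangle+\frac\lambda2\|x-u\|^2. \tag{1}
$$

Acc-S-DANE calls $\mathrm{Local}(y,2\delta,\mathbf h(y))$ once at each extrapolated point $y$. Under $\delta$-SOD it guarantees $f(x^R)-f^\star\le4\delta D^2/R^2$. If every $f_i$ is $\mu$-convex, it has the corresponding linear rate [7, Theorem 6].

## 3 Multiscale DANE

**Definition 2 (Relative second-order dissimilarity).** For $\beta,\rho\ge0$, the functions have $(\beta,\rho)$-RSOD if, for all $x,y$,

$$
\sigma(x,y)^2\le\beta^2\|\nabla f(x)-\nabla f(y)\|^2+\rho^2\|x-y\|^2. \tag{2}
$$

Thus $\delta$-SOD is $(0,\delta)$-RSOD. Conversely, if $f$ is $L$-smooth, then (2) implies $(\beta L+\rho)$-SOD. For quadratics with Hessians $H_i$ and average Hessian $H$, condition (2) reads $\frac1n\sum_i(H_i-H)^2\preceq\beta^2H^2+\rho^2I$.

In the following examples, $\rho$ can be far smaller than $\delta$.

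1. *Unequal weights.* Let $f_i(x)=\sum_k\alpha_{ik}\phi_k(P_kx)$, where the $\phi_k$ are convex and $L$-smooth and the $P_k$ are orthogonal projections onto mutually orthogonal subspaces. For each $k$, let the weights $\alpha_{ik}\ge0$ have mean $1$ and variance at most $\beta^2$ over the clients. Orthogonality gives $(\beta,0)$-RSOD, while $\delta$ can equal $\beta L$. Every client may be flat on most of the subspaces.
2. *No cancellation.* Suppose the increments $\nabla f_i(x)-\nabla f_i(y)$ always have pairwise nonnegative inner products. Expanding the squared norm of their sum gives $(\sqrt{n-1},0)$-RSOD.
3. *Variance proportional to curvature.* If $\sigma(x,y)^2\le\gamma\langle\nabla f(x)-\nabla f(y),x-y\rangle$, then Young's inequality gives $(1,\gamma/2)$-RSOD.

The condition is also stable under perturbation. By the triangle inequality, adding an arbitrary convex $M$-smooth function to each client replaces $(\beta,\rho)$ by $\sqrt2\,(\beta,\rho+(1+\beta)M)$.

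**The method.** Choose a base regularization $\nu>0$ and a number $b\ge\max\{1,\beta,\rho/\nu\}$, and set

$$
J=\max\{1,\lceil\log_2(\delta/\nu)\rceil\},\qquad
T=\lceil144\,b\sqrt J\rceil,\qquad
\theta=\frac1{12T^2}. \tag{3}
$$

Given $y$, we approximate the minimizer $p$ of $G=f+\frac\nu2\|\cdot-y\|^2$, even when $\nu\ll\delta$. The ideal drift correction is $\mathbf h(p)$. By (2), an *anchor* $w$ provides a good substitute $\mathbf h(w)$ when $\nabla G(w)$ is small.

Local solves only produce a point close to $p$ in distance, and such a point may have a very large gradient. We reduce this gradient by proximal steps with regularization $2\nu,4\nu,\dots,2^J\nu$, all started from the old anchor. The exact solutions of these steps have small gradients, so the old anchor remains adequate for all of them.

> **Algorithm 1: $\mathrm{Consensus}(u,\lambda,w)$**
>
> 1. Set $\mathbf c^0=\mathbf s^0=\mathbf h(w)$.
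> 2. For $k=0,\dots,T-1$, with $\tau_k=2/(k+2)$:
>    - $\mathbf m^k=(1-\tau_k)\mathbf c^k+\tau_k\mathbf s^k$;
>    - $\mathbf x^k=\mathrm{Local}(u,\lambda,\mathbf m^k)$;
>    - $\mathbf s^{k+1}=\mathbf s^k+\frac{\lambda}{\tau_k}(\mathbf x^k-\bar x^k)$;
>    - $\mathbf c^{k+1}=(1-\tau_k)\mathbf c^k+\tau_k\mathbf s^{k+1}$.
> 3. Return the average of $\mathrm{Local}(u,\lambda,\mathbf c^T)$.

> **Algorithm 2: M-DANE$(y)$**
>
> 1. Set $w=y$.
> 2. Repeat the following *sweep* $J+1$ times:
>    - compute $\mathbf h(w)$ and set $z_{-1}=y$;
>    - for $j=0,\dots,J$, set $z_j=\mathrm{Consensus}\bigl(2^{-j}y+(1-2^{-j})z_{j-1},\ 2^j\nu,\ w\bigr)$;
>    - replace $w$ by $z_J$.
> 3. Set $\mathbf x=\mathrm{Local}\bigl(2^{-J}y+(1-2^{-J})w,\ 2^J\nu,\ \mathbf h(w)\bigr)$.
> 4. Return $x=\frac1n\sum_i x_i$ and $g=\frac1n\sum_i\nabla f_i(x_i)$.

**Theorem 1.** *Suppose the functions have $\delta$-SOD and $(\beta,\rho)$-RSOD, and use the parameters (3). Then Algorithm 2 takes $O(bJ^{5/2})$ rounds, and its output satisfies*

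$$
f(x')\ge f(x)+\langle g,x'-y\rangle+\frac{\|g\|^2}{2\nu}+\frac\mu4\|x'-x\|^2
\qquad\text{for all }x'\in\mathbb R^d. \tag{4}
$$

For $\mu=0$, this is the inequality that a gradient step would give if $f$ were $\nu$-smooth. It is all that acceleration requires.

## 4 Accelerated M-DANE

> **Algorithm 3: Acc-M-DANE**
>
> Set $v^0=x^0$, $A_0=0$ and $B_0=1$. For $r=0,1,\dots$:
>
> 1. Find $a_{r+1}>0$ with $\nu a_{r+1}^2=(A_r+a_{r+1})B_r$.
> 2. Set $A_{r+1}=A_r+a_{r+1}$ and $B_{r+1}=B_r+\frac\mu2a_{r+1}$.
> 3. Set $y^r=(A_rx^r+a_{r+1}v^r)/A_{r+1}$.
> 4. Compute $(x^{r+1},g^{r+1})=\text{M-DANE}(y^r)$.
> 5. Set $v^{r+1}=\arg\min_v\bigl\{a_{r+1}\bigl[\langle g^{r+1},v\rangle+\frac\mu4\|v-x^{r+1}\|^2\bigr]+\frac{B_r}2\|v-v^r\|^2\bigr\}$.

**Theorem 2 (Main result).** *Let every $f_i$ be convex and let $f$ be $\mu$-convex with $\mu\ge0$. Suppose the functions have $\delta$-SOD and $(\beta,\rho)$-RSOD. For any $\nu>0$, Algorithm 3 with the parameters (3) uses $O(bJ^{5/2})$ rounds per iteration and satisfies, for all $R\ge1$,*

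$$
f(x^R)-f^\star\le\frac{\mu D^2}{4\bigl[\bigl(1+\sqrt{\mu/(16\nu)}\bigr)^R-1\bigr]^2}\le\frac{4\nu D^2}{R^2}.
$$

*For $\mu=0$, the middle expression is read as its limit.*

**Corollary 3.** *In this setting, let $b=\bar\beta:=\max\{1,\beta\}$. With $\nu=\max\{\rho/\bar\beta,\varepsilon/D^2\}$, Algorithm 3 reaches error $\varepsilon$ in*

$$
O\left(J^{5/2}\left(\bar\beta+\sqrt{\frac{\bar\beta\rho D^2}{\varepsilon}}\right)\right)
$$

*rounds. If $\mu>0$ and $\nu=\max\{\rho/\bar\beta,\mu\}$, it reaches error $\varepsilon$ in*

$$
O\left(J^{5/2}\left(\bar\beta+\sqrt{\frac{\bar\beta\rho}{\mu}}\right)\log\Bigl(2+\frac{\mu D^2}{\varepsilon}\Bigr)\right)
$$

*rounds.*

Taking $(\beta,\rho,\nu)=(0,\delta,\delta)$ allows $b=J=1$. Theorem 2 then gives the complexity of [7, Theorem 6] up to an absolute constant, with strong convexity required only of $f$. At the other extreme, $\beta=O(1)$ and $\rho=0$ give $O(\log^{5/2}(2+\delta D^2/\varepsilon))$ rounds, even without strong convexity.

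For bounded $\beta$, the saving in communication costs only logarithmic factors in local work.

**Corollary 4.** *Suppose in addition that every $f_i$ is $L$-smooth and that $\nu\le\delta\le L$. One iteration can be implemented with $O(JT\log T\,\sqrt{L/\nu})$ gradient evaluations per client. In the two cases of Corollary 3, the totals per client are $\tilde O(\bar\beta\sqrt{LD^2/\varepsilon})$ and $\tilde O(\bar\beta\sqrt{L/\mu})$.*

For $(\beta,\rho,\nu)=(0,\delta,\delta)$, this is $O(\sqrt{L/\delta})$ evaluations per round, as in [7].

**Remark 5 (Unknown $\beta$ and $\rho$).** The best pair need not be known. In stage $N=1,2,4,\dots$, consider all integers $j\ge1$ and $0\le k\le j$. Run Algorithm 3 with $\nu=2^{-j}\delta$ and $b=2^k$ for $\lfloor N/j^3\rfloor$ rounds. Evaluate $f$ at the last iterate of each run that completes an iteration, and keep the best point. A stage costs $O(N)$ rounds, because $\sum_j(j+1)/j^3<\infty$.

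For any choice of $\nu$ in Corollary 3, the grid value at $j=J$ is at most $\nu$. Either it is at least $\nu/2$, or $J=1$. Also, $b=2^j$ is always admissible through the pair $(0,\delta)$. Hence some run at $j=J$ has an admissible $b\le4\bar\beta$. Corollary 3 therefore holds for all admissible pairs simultaneously, with an extra factor $O(J^3)$.

## 5 Lower Bounds

We use a span model of the kind introduced in [2]. The initial point is $0$, and each client holds a linear subspace, initially $\{0\}$. Between rounds, client $i$ may enlarge its subspace any number of times by

$$
\nabla f_i(x)\qquad\text{or}\qquad\arg\min_z\Bigl\{f_i(z)+\frac\lambda2\|z-x\|^2\Bigr\},
$$

where $x$ is in the subspace and $\lambda>0$. A round replaces all subspaces by their sum, and the output after that round lies in this sum. Algorithm 3 is of this type with exact or gradient-based local solvers.

**Theorem 6.** *Let $n\ge2$, $N\ge1$, $\mu,\delta,D>0$ and $\beta,\rho\ge0$, and suppose that*

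$$
M:=\tfrac16\min\bigl\{\delta,\ \max\{\bar\beta\rho,\beta^2\mu\}\bigr\}>0.
$$

*There are $\mu$-convex quadratics with $\delta$-SOD, $(\beta,\rho)$-RSOD and $\|x^\star\|=D$ on which the output $x$ of any $N$-round span method satisfies*

$$
f(x)-f^\star\ge\frac{\mu D^2}{4}\exp\bigl(-2N\sqrt{\mu/M}\bigr).
$$

Accuracy $\varepsilon$ therefore requires $N\ge\frac12\sqrt{M/\mu}\,\ln\frac{\mu D^2}{4\varepsilon}$. For the convex class, take $\mu=12\varepsilon/D^2$ and compare with Corollary 3, applied to the better of $(\beta,\rho)$ and $(0,\delta)$. The optimal number of rounds in this model is

$$
\tilde\Theta\left(1+\min\left\{\sqrt{\frac{\delta D^2}{\varepsilon}},\ \ \beta+\sqrt{\frac{\bar\beta\rho D^2}{\varepsilon}}\right\}\right).
$$

For the strongly convex class with $\varepsilon\le\mu D^2/12$, the same holds with $D^2/\varepsilon$ replaced by $1/\mu$.

Some logarithmic dependence on $\delta$ is necessary. For $\beta>0$, the choice $\mu=\delta/\beta^2$ shows that the convex class requires $\frac{\beta}{2\sqrt6}\ln\frac{\delta D^2}{4\beta^2\varepsilon}$ rounds, even when $\rho=0$.

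The new rate also cannot be obtained by reanalyzing Acc-S-DANE.

**Proposition 7.** *For every $L>0$ and $R\ge1$, there are two convex quadratics on $\mathbb R^2$ with $L$-SOD, $(1,0)$-RSOD and $D^2=2$ such that the following holds. For every fixed $\lambda>0$, Acc-S-DANE with $\mu=0$ and exact local solves has $f(x^R)-f^\star\ge L/(64R^2)$.*

On these instances, Corollary 3 gives error $L\exp(-\Omega(R^{2/5}))$ within $R$ rounds, for large $R$.

## 6 Conclusion

The parameter $\delta$ in the complexity of Acc-S-DANE can be replaced, up to logarithms, by a multiplicative and an additive parameter. The resulting bound is optimal for span methods up to logarithms, and it can be exponentially smaller than the previous one.

The results concern full participation and convex local losses. We have not optimized the constants and make no empirical claims. The exact power of $J$ remains open.

# Appendix

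## A Technical Preliminaries

**Lemma 8 (Inexact local solves).** *Let $\mathbf x=\mathrm{Local}(u,\lambda,\mathbf c)$. Let $\hat{\mathbf x}$ be the tuple of exact minimizers in (1), and let $\xi_i=\nabla F_i(x_i)$. Then*

$$
\lambda\|\mathbf x-\hat{\mathbf x}\|\le\|\boldsymbol\xi\|\le2\theta\lambda\|\hat{\mathbf x}-u\|.
$$

*Proof.* The first inequality follows from the $\lambda$-convexity of each $F_i$. Combining it with (1) gives $\|\boldsymbol\xi\|\le\theta\lambda\|\hat{\mathbf x}-u\|+\theta\|\boldsymbol\xi\|$. Now use $\theta\le\frac12$. ∎

The next lemma shows that the errors of successive proximal steps add in squares.

**Lemma 9.** *Let $G$ be convex and differentiable, let $\Lambda>0$, and let $q'$ minimize $G+\frac\Lambda2\|\cdot-z\|^2$. For every $q$,*

$$
\|\nabla G(q')\|^2\le\|\nabla G(q)\|^2+\Lambda^2\|z-q\|^2.
$$

*Proof.* Put $g=\nabla G(q)$, $g'=\nabla G(q')=\Lambda(z-q')$ and $m=\Lambda(z-q)$. Since $m-g'=\Lambda(q'-q)$, monotonicity of $\nabla G$ gives

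$$
0\le2\langle g'-g,m-g'\rangle=\|g\|^2+\|m\|^2-\|g'\|^2-\|g+m-g'\|^2.\qquad∎
$$

## B Proofs for M-DANE

### B.1 The Consensus Routine

**Lemma 10.** *Let $q$ minimize $f+\frac\lambda2\|\cdot-u\|^2$, and put $W=\sigma(w,q)+\|\nabla f(q)\|$. The output $z$ of $\mathrm{Consensus}(u,\lambda,w)$ satisfies $\lambda\|z-q\|\le4W/T$.*

*Proof.* **The dual problem.** On the space of tuples with average zero, define

$$
\Phi(\mathbf c)=-\frac1n\sum_i\min_xF_i(x),
$$

with $F_i$ as in (1). Let $\hat{\mathbf x}(\mathbf c)$ be the tuple of minimizers. By strong convexity, this map is $1/\lambda$-Lipschitz. The function $\Phi$ is convex, and $-\nabla\Phi(\mathbf c)$ equals $\hat{\mathbf x}(\mathbf c)$ minus its average. Hence $\Phi$ is $1/\lambda$-smooth.

Since $\nabla f(q)+\lambda(q-u)=0$, all local minimizers at $\mathbf c^\star=\mathbf h(q)$ equal $q$. Thus $\mathbf c^\star$ minimizes $\Phi$. Moreover, $\frac1n\sum_iF_i(q)$ does not depend on $\mathbf c$, so

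$$
\Delta(\mathbf c):=\Phi(\mathbf c)-\Phi(\mathbf c^\star)
=\frac1n\sum_i\bigl[F_i(q)-\min F_i\bigr]
\ge\frac\lambda2\|\hat{\mathbf x}(\mathbf c)-q\|^2. \tag{5}
$$

Also, $\lambda\|\hat{\mathbf x}(\mathbf c)-u\|\le\|\mathbf c-\mathbf c^\star\|+\|\nabla f(q)\|$. By Lemma 8,

$$
\|\mathbf c-\mathbf c^\star\|\le2W\quad\Longrightarrow\quad
\lambda\|\mathrm{Local}(u,\lambda,\mathbf c)-\hat{\mathbf x}(\mathbf c)\|\le6\theta W=\frac{W}{2T^2}. \tag{6}
$$

**One step.** Write $\Delta_k=\Delta(\mathbf c^k)$, $\ell_k=\|\mathbf s^k-\mathbf c^\star\|$ and $\tau=\tau_k$. The update of $\mathbf s^k$ gives

$$
\nabla\Phi(\mathbf m^k)=\frac\tau\lambda(\mathbf s^k-\mathbf s^{k+1})+\mathbf e^k,
\qquad\|\mathbf e^k\|\le\|\mathbf x^k-\hat{\mathbf x}(\mathbf m^k)\|.
$$

We have $\mathbf c^{k+1}-\mathbf m^k=\tau(\mathbf s^{k+1}-\mathbf s^k)$. Smoothness and convexity at $\mathbf m^k$ therefore imply

$$
\begin{aligned}
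\Delta_{k+1}
&\le(1-\tau)\Delta_k+\tau\langle\nabla\Phi(\mathbf m^k),\mathbf s^{k+1}-\mathbf c^\star\rangle+\frac{\tau^2}{2\lambda}\|\mathbf s^{k+1}-\mathbf s^k\|^2\\
&\le(1-\tau)\Delta_k+\frac{\tau^2}{2\lambda}(\ell_k^2-\ell_{k+1}^2)+\tau\|\mathbf e^k\|\,\ell_{k+1}.
\end{aligned}
$$

Put $E_0=\ell_0^2$, and $E_k=\frac\lambda2(k+1)^2\Delta_k+\ell_k^2$ for $k\ge1$. Multiply the last inequality by $2\lambda/\tau^2$. The coefficient of $\Delta_k$ becomes $\frac\lambda2k(k+2)$, which vanishes at $k=0$ and is at most $\frac\lambda2(k+1)^2$. Thus $E_{k+1}\le E_k+(k+2)\lambda\|\mathbf e^k\|\sqrt{E_{k+1}}$, and hence

$$
\sqrt{E_{k+1}}\le\sqrt{E_k}+(k+2)\lambda\|\mathbf e^k\|. \tag{7}
$$

**Induction.** We have $\sqrt{E_0}=\sigma(w,q)\le W$. Suppose that $E_0,\dots,E_k\le4W^2$, where $k<T$. The points $\mathbf m^0,\dots,\mathbf m^k$ are convex combinations of $\mathbf s^0,\dots,\mathbf s^k$, so (6) applies to each of them. Summing (7) and using $\sum_{l=0}^{T-1}(l+2)\le2T^2$ gives $\sqrt{E_{k+1}}\le2W$.

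It follows that $E_0,\dots,E_T\le4W^2$, so (6) also applies to $\mathbf c^T$. By (5), $\lambda\|\hat{\mathbf x}(\mathbf c^T)-q\|\le4W/(T+1)$. Therefore

$$
\lambda\|z-q\|\le\frac{4W}{T+1}+\frac{W}{2T^2}\le\frac{4W}{T}.\qquad∎
$$

### B.2 One Sweep

Fix the input $y$ and put

$$
G=f+\frac\nu2\|\cdot-y\|^2,\qquad p=\arg\min G,\qquad
t=\nu\|y-p\|=\|\nabla f(p)\|,\qquad\lambda_j=2^j\nu.
$$

Note that $\lambda_J\ge\delta$. For every $x$, monotonicity of $\nabla f$ gives

$$
\|\nabla G(x)\|^2\ge\|\nabla f(x)-\nabla f(p)\|^2+\nu^2\|x-p\|^2.
$$

With (2) and the choice of $b$, this yields

$$
\sigma(x,p)\le b\|\nabla G(x)\|,\qquad
\|\nabla f(x)\|\le t+\|\nabla G(x)\|,\qquad
\nu\|x-p\|\le\|\nabla G(x)\|. \tag{8}
$$

**Lemma 11.** *Consider a sweep with anchor $w$, and put $\eta=(\sigma(w,p)+t)/(16b)$. There is a point $q$ with*

$$
\|\nabla G(q)\|\le\eta,\qquad\lambda_J\|z_J-q\|\le\eta/2. \tag{9}
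$$

*Moreover, $\sigma(z_J,p)\le\frac18(\sigma(w,p)+t)$.*

*Proof.* Let $q_j$ be the exact minimizer approximated by the $j$-th call to Consensus. Completing the square shows that

$$
q_j=\arg\min_x\Bigl\{G(x)+\frac{\lambda_j-\nu}2\|x-z_{j-1}\|^2\Bigr\}.
$$

We prove by induction that $\|\nabla G(q_j)\|^2\le j\eta^2/J$ for $0\le j\le J$. This holds for $j=0$, because $q_0=p$.

Suppose it holds for some $j\le J$. Then $\|\nabla G(q_j)\|\le\eta$, and (8) gives

$$
\sigma(w,q_j)+\|\nabla f(q_j)\|\le\sigma(w,p)+b\eta+t+\eta\le18b\eta.
$$

By Lemma 10 and the choice of $T$,

$$
\lambda_j\|z_j-q_j\|\le\frac{72b\eta}{T}\le\frac{\eta}{2\sqrt J}. \tag{10}
$$

If $j<J$, apply Lemma 9 with $z=z_j$, $q=q_j$ and $\Lambda=\lambda_{j+1}-\nu\le2\lambda_j$. It gives

$$
\|\nabla G(q_{j+1})\|^2\le\|\nabla G(q_j)\|^2+\eta^2/J,
$$

which completes the induction.

Taking $q=q_J$ and using (10) proves (9). Finally, $\delta$-SOD and (8) give

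$$
\sigma(z_J,p)\le\delta\|z_J-q\|+b\eta\le\tfrac32b\eta\le\tfrac18(\sigma(w,p)+t).\qquad∎
$$

### B.3 Proof of Theorem 1

The number of rounds is $(J+1)[1+(J+1)(T+1)]+2=O(bJ^{5/2})$.

**The last sweep.** The initial anchor satisfies $\sigma(y,p)\le\delta\|y-p\|\le2^Jt$. By Lemma 11, the anchor after $J$ sweeps satisfies

$$
\sigma(w,p)\le8^{-J}2^Jt+t/7\le t/2.
$$

Let $z=z_J$, $q$ and $\eta$ refer to the last sweep, and write $\lambda=\lambda_J$. Then (9) holds, and

$$
\tfrac{32}{3}\eta\le t\le16b\eta. \tag{11}
$$

**The final local solve.** Let $u$ be the center in step 3 of Algorithm 2, and use the notation of Lemma 8. For every point $x'$, we have $\lambda(x'-u)=\nu(x'-y)+(\lambda-\nu)(x'-z)$. Consequently,

$$
(\nabla F_i(q))_{i=1}^n=\nabla G(q)+(\lambda-\nu)(q-z)+\mathbf h(z)-\mathbf h(q).
$$

By (9) and $\delta\le\lambda$, this tuple has norm at most $2\eta$. Hence $\lambda\|\hat{\mathbf x}-q\|\le2\eta$. By (8) and (9),

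$$
\lambda\|q-u\|\le\nu\|q-p\|+t+\lambda\|q-z\|\le t+\tfrac32\eta.
$$

Lemma 8, (11) and (3) now give

$$
\lambda\|\mathbf x-\hat{\mathbf x}\|\le\|\boldsymbol\xi\|\le2\theta\bigl(t+\tfrac72\eta\bigr)\le39\,\theta b\eta\le\eta/2.
$$

The returned average $x$ therefore satisfies

$$
\lambda\|x-q\|\le\tfrac52\eta,\qquad\lambda\|x-z\|\le3\eta. \tag{12}
$$

Averaging the identities $\xi_i=\nabla f_i(x_i)+\nabla h_i(z)+\lambda(x_i-u)$ gives

$$
\|g+\nu(x-y)\|=\|\bar\xi-(\lambda-\nu)(x-z)\|\le\tfrac72\eta. \tag{13}
$$

On the other hand, (8), (11) and (12) give

$$
\nu\|x-y\|\ge t-\nu\|q-p\|-\nu\|x-q\|\ge t-\tfrac72\eta\ge7\eta. \tag{14}
$$

**A lower model of $f$.** Apply convexity of $f_i$ first at $x_i$ and then at $x$, and average over $i$. For all $x'$,

$$
f(x')\ge f(x)+\langle g,x'-x\rangle-e,\qquad
e:=\frac1n\sum_i\langle\nabla f_i(x_i)-\nabla f_i(x),x_i-x\rangle. \tag{15}
$$

Up to a vector independent of $i$, the difference $\nabla f_i(x_i)-\nabla f_i(x)$ equals $\xi_i+\nabla h_i(x)-\nabla h_i(z)-\lambda(x_i-x)$. Since $\mathbf x-x$ has average zero,

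$$
e=\langle\boldsymbol\xi+\mathbf h(x)-\mathbf h(z),\mathbf x-x\rangle-\lambda\|\mathbf x-x\|^2
\le\frac{(\|\boldsymbol\xi\|+\delta\|x-z\|)^2}{4\lambda}
\le\frac{(7\eta/2)^2}{4\nu}.
$$

Together with (13) and (14), this shows that

$$
\|g+\nu(x-y)\|^2+4\nu e\le\tfrac{49}2\eta^2\le\nu^2\|x-y\|^2.
$$

Expanding the square gives

$$
\langle g,y-x\rangle-2e\ge\frac{\|g\|^2}{2\nu}. \tag{16}
$$

Finally, apply (15) at the midpoint of $x$ and $x'$. By $\mu$-convexity, the value of $f$ there is at most $\frac12f(x)+\frac12f(x')-\frac\mu8\|x'-x\|^2$. Hence

$$
f(x')\ge f(x)+\langle g,x'-x\rangle-2e+\frac\mu4\|x'-x\|^2.
$$

Substituting (16) proves (4). ∎

## C Proofs for Accelerated M-DANE

### C.1 One-Step Recurrence

**Lemma 12.** *The quantity $A_r(f(x^r)-f^\star)+\frac{B_r}2\|v^r-x^\star\|^2$ is nonincreasing in $r$.*

*Proof.* Write $a=a_{r+1}$ and $g=g^{r+1}$, and define

$$
\psi(v)=a\langle g,v-v^r\rangle+\frac{a\mu}4\|v-x^{r+1}\|^2+\frac{B_r}2\|v-v^r\|^2.
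$$

Apply (4) at $x^r$ with weight $A_r$ and at $x^\star$ with weight $a$. Since $A_rx^r+ax^\star-A_{r+1}y^r=a(x^\star-v^r)$, we obtain

$$
A_rf(x^r)+af^\star+\frac{B_r}2\|v^r-x^\star\|^2
\ge A_{r+1}\Bigl[f(x^{r+1})+\frac{\|g\|^2}{2\nu}\Bigr]+\psi(x^\star).
$$

The function $\psi$ is $B_{r+1}$-convex with minimizer $v^{r+1}$. Its minimum is at least $-a^2\|g\|^2/(2B_r)=-A_{r+1}\|g\|^2/(2\nu)$. Therefore

$$
\psi(x^\star)\ge-\frac{A_{r+1}\|g\|^2}{2\nu}+\frac{B_{r+1}}2\|v^{r+1}-x^\star\|^2.
$$

Substitute this bound and subtract $A_{r+1}f^\star$. ∎

### C.2 Proof of Theorem 2

Lemma 12 gives $f(x^R)-f^\star\le D^2/(2A_R)$. Also,

$$
\sqrt{A_{r+1}}-\sqrt{A_r}\ge\frac{a_{r+1}}{2\sqrt{A_{r+1}}}=\frac12\sqrt{\frac{B_r}{\nu}}.
$$

If $\mu=0$, then $A_R\ge R^2/(4\nu)$, which suffices. Otherwise, put $C_r=\sqrt{\mu A_r/2}$, so that $B_r=1+C_r^2$. Then

$$
C_{r+1}-C_r\ge\sqrt{\frac{\mu}{8\nu}}\sqrt{1+C_r^2}\ge\sqrt{\frac{\mu}{16\nu}}\,(1+C_r).
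$$

Thus $C_R\ge(1+\sqrt{\mu/(16\nu)})^R-1\ge R\sqrt{\mu/(16\nu)}$. Both bounds follow from $D^2/(2A_R)=\mu D^2/(4C_R^2)$. ∎

### C.3 Proofs of Corollaries 3 and 4

**Corollary 3.** In both cases $\rho/\nu\le\bar\beta$, so $b=\bar\beta$ is admissible. In the first case $\nu\ge\varepsilon/D^2$, and $O(\sqrt{\nu D^2/\varepsilon})$ iterations suffice. In the second case $\nu\ge\mu$, and $O(\sqrt{\nu/\mu}\log(2+\mu D^2/\varepsilon))$ iterations suffice. Multiply by the cost $O(\bar\beta J^{5/2})$ of an iteration. ∎

**Corollary 4.** We use the following known result [9, Theorem 2]. For a convex $L'$-smooth function $F$ with minimizer $\hat x$, there is a method that starts at $x_0$, uses $K$ gradients, and returns $x$ with $\|\nabla F(x)\|\le CL'\|x_0-\hat x\|/K^2$. Here $C$ is an absolute constant.

Every subproblem has $\lambda\le2L$. So $K=O(\sqrt{L/\lambda})$ gradients ensure $\|\nabla F_i(x)\|\le\frac\lambda2\|x_0-\hat x_i\|$, which also halves the distance to $\hat x_i$. After $k\ge1$ consecutive runs starting from $u$,

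$$
\|\nabla F_i(x)\|\le2^{-k}\lambda\|u-\hat x_i\|,\qquad\|x-u\|\ge\tfrac12\|u-\hat x_i\|.
$$

Hence $k=\lceil\log_2(2/\theta)\rceil=O(\log T)$ runs ensure (1). An iteration makes $O(JT)$ calls at each level $\lambda_j$, and $\sum_j\sqrt{L/\lambda_j}=O(\sqrt{L/\nu})$. The totals follow from the iteration counts above. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 6

We use the alternating chain of [2] and determine how strong its links can be under (2). In this section, subscripts on $x$ denote coordinates.

**The instance.** Let $d=2N$, and let $\omega\in(0,1)$ solve $M(1-\omega)^2=\mu\omega$. With a constant $x_0:=a$, define the links

$$
l_k(x)=\frac M2(x_k-x_{k+1})^2\quad(0\le k<d),\qquad
l_d(x)=\frac{M(1-\omega)}2x_d^2.
$$

Split the clients into groups $I_0$ and $I_1$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For $i\in I_s$, put

$$
\phi_i=\frac n{|I_s|}\sum_{k\equiv s\ (\mathrm{mod}\ 2)}l_k,\qquad
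f_i=\phi_i+\frac\mu2\|\cdot\|^2.
$$

Then $f=\sum_kl_k+\frac\mu2\|\cdot\|^2$. Its optimality equations are solved by $x_k^\star=a\omega^k$. Choose $a$ so that $\|x^\star\|=D$.

**Dissimilarity.** Links of equal parity involve disjoint coordinates, and $n/|I_s|\le3$. Thus each $\phi_i$ is convex and $6M$-smooth. Bounding a variance by a second moment gives

$$
\sigma(x,y)^2\le\frac1n\sum_i\|\nabla\phi_i(x)-\nabla\phi_i(y)\|^2.
$$

Smoothness and cocoercivity then give, respectively,

$$
\sigma(x,y)\le6M\|x-y\|,\qquad
\sigma(x,y)^2\le6M\|\nabla f(x)-\nabla f(y)\|\,\|x-y\|.
$$

The first inequality implies $\delta$-SOD. It also implies (2) when $6M\le\rho$. The second implies (2) when $6M\le\beta\rho$, by Young's inequality. It also does so when $6M\le\beta^2\mu$, because $\mu\|x-y\|\le\|\nabla f(x)-\nabla f(y)\|$. By the definition of $M$, one of these three cases holds.

**Progress.** Let $V_k$ be the span of the first $k$ coordinate vectors. Suppose that all client subspaces lie in $V_k$, with $k<d$. For a client that does not hold link $k$, the gradient and proximal maps preserve $V_k$. A client that holds link $k$ does not hold link $k+1$, so its maps preserve $V_{k+1}$.

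The output after $N$ rounds therefore lies in $V_N$, and

$$
f(x)-f^\star\ge\frac\mu2\sum_{k=N+1}^{2N}(x_k^\star)^2
=\frac{\mu D^2}2\,\frac{\omega^{2N}}{1+\omega^{2N}}
\ge\frac{\mu D^2}4\,\omega^{2N}.
$$

To conclude, use $\ln(1/\omega)\le\omega^{-1/2}-\omega^{1/2}=\sqrt{\mu/M}$. ∎

### D.2 Proof of Proposition 7

Let $\kappa=L/(8R^2)$ and $x^0=(1,1)$, and take

$$
f_1(x)=Lx_1^2+\frac\kappa2x_2^2,\qquad f_2(x)=\frac\kappa2x_2^2.
$$

Then $\sigma(x,y)=L|x_1-y_1|$, so both $L$-SOD and $(1,0)$-RSOD hold.

For $\mu=0$, Acc-S-DANE is Algorithm 3 with $\nu=\lambda$ and with M-DANE replaced by one call to $\mathrm{Local}(y^r,\lambda,\mathbf h(y^r))$, followed by the same averaging. Exact solves give $g^{r+1}=\lambda(y^r-x^{r+1})$, and hence

$$
A_{r+1}x^{r+1}=A_rx^r+a_{r+1}v^{r+1}. \tag{17}
$$

Consequently, $y^0=x^0$, and for $r\ge1$ we have $y^r=x^r+m_r(x^r-x^{r-1})$ with some $m_r\ge0$.

**Case $\lambda\le L/4$.** The first coordinate obeys

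$$
x_1^{r+1}=(1-\gamma)y_1^r,\qquad
\gamma=\frac L2\Bigl(\frac1{2L+\lambda}+\frac1\lambda\Bigr)\ge2.
$$

By induction, its signs alternate and $|x_1^{r+1}|\ge|y_1^r|\ge|x_1^r|$. Thus $f(x^R)-f^\star\ge L/2$.

**Case $\lambda>L/4$.** We have $\sqrt{A_{r+1}}-\sqrt{A_r}\le a_{r+1}/\sqrt{A_{r+1}}=\lambda^{-1/2}$, so $\kappa A_R\le\frac12$. The second coordinate obeys

$$
x_2^{r+1}=\frac{\lambda}{\lambda+\kappa}\,y_2^r,\qquad
v_2^{r+1}=v_2^r-\kappa a_{r+1}x_2^{r+1}.
$$

Together with (17), induction gives $x_2^r,v_2^r\in[1-\kappa A_r,1]$ for all $r\le R$. Hence $x_2^R\ge\frac12$, and $f(x^R)-f^\star\ge\kappa/8=L/(64R^2)$. ∎
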